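# Sharp rates of the forward–backward penalty method for strongly monotone variational inequalities and minimization problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case rate of norm convergence of the forward–backward penalty method of Guan and Song. We consider strongly monotone operators, penalty functions with Lipschitz gradient and quadratic growth, and parameters for which the product of step size and penalty parameter is bounded. For minimization in a smooth, 2-uniformly convex space of dimension at least two, the optimal error after $N$ steps has the order of the least positive root of $\rho(\varepsilon)=N\varepsilon^4$, where $\rho$ is the modulus of smoothness. In $\ell_p$ and $L_p(0,1)$, $1<p<2$, this order is $N^{-1/(4-p)}$. General strongly monotone operators on these spaces are harder when the penalty parameters are nondecreasing. The optimal order is then $N^{-p/4}$ if the parameters may depend on $N$, while the best exponent that one parameter sequence can achieve for all $N$ is only $p/(8-2p)$.

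**MSC:** 47J25; 46B20; 65K15; 90C25

**Keywords:** Banach space; Forward–backward splitting; Penalty method; Lower bound; Modulus of smoothness

## 1 Introduction

Let $X$ be a real, reflexive, strictly convex and smooth Banach space of dimension at least two, with normalized duality mapping $J$. We suppose that the Lyapunov distance $W(x,y)=\|x\|^2-2\langle Jx,y\rangle+\|y\|^2$ satisfies
$$cW(x,y)\ge\|x-y\|^2,\quad \forall x,y\in X, \tag{1}$$
for a constant $c$. This is 2-uniform convexity, and it holds in $L_p$ for $1<p\le2$. We consider the variational inequality
$$0\in A(x)+N_C(x), \tag{2}$$
where $A:X\rightrightarrows X^*$ is maximal monotone and $C$ is the set of minimizers of a smooth convex function $\Psi$. The forward–backward splitting (FBS) method with penalization is
$$x_n=(cJ+\lambda_nA)^{-1}\big(cJx_{n-1}-\lambda_n\beta_n\nabla\Psi(x_{n-1})\big),\quad n\ge1. \tag{3}$$

In Hilbert spaces, method (3) is due to Attouch, Czarnecki and Peypouquet [3]; see also [11]. In [8], Guan and Song introduced the Banach space version. Their Theorems 3.3 and 4.2 assert norm convergence, without a rate, when $A$ is strongly monotone or is the subdifferential of a strongly convex function.

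Rates for related methods are available in Hilbert spaces. In [5], the authors estimate function values for diagonal proximal-gradient methods under growth conditions. Complexity bounds for hierarchical variational inequalities are given in [2, 7].

Outside Euclidean geometry, the closest work we know is that of Azizian, Iutzeler, Malick and Mertikopoulos [4], which treats Lipschitz operators in finite dimension without penalization. They prove that a Bregman distance growing like the $p$-th power of the norm decays like $N^{-p/(2-p)}$, and they give one-dimensional examples attaining this rate. They also point out that converting such an estimate into a norm estimate may lose information.

We ask how fast (3) can converge in norm when its parameters are chosen as well as possible. Let $\mathcal M$ be the class of triples $(A,\Psi,x_0)$ with the following properties.

* **(H1)** $A$ is strongly monotone with parameter $1$, and both $A$ and $A+N_C$ are maximal monotone.
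* **(H2)** $\Psi:X\to\mathbb R$ is convex with $1$-Lipschitz gradient, $\min\Psi=0$, $C=\operatorname{argmin}\Psi$, and $\Psi\ge\frac1{64}\operatorname{dist}(\cdot,C)^2$.
* **(H3)** The solution $u$ of (2) has a multiplier $p^*\in N_C(u)\cap(-A(u))$ with $\|p^*\|\le1$, and $\|u\|,\|x_0\|\le5$.

Let $\mathcal F\subset\mathcal M$ consist of the triples with $A=\partial\Phi$, where $\Phi$ is proper, lower semicontinuous and $1$-strongly convex.

Fix $M\ge1$. A *schedule* is a sequence of positive pairs $(\lambda_n,\beta_n)$ with $\lambda_n\beta_n\le M$. The choice $M=2c$ covers the parameter range of [8]. A schedule is *nondecreasing* if $\{\beta_n\}$ is nondecreasing. Its worst-case errors are
$$e_N(\mathcal M)=\sup_{\mathcal M}\|x_N-u\|,\qquad e_N(\mathcal F)=\sup_{\mathcal F}\|x_N-u\|.$$
The problems that nearly attain these suprema may depend on $N$ and on the schedule.

For $X=\ell_p$ or $L_p(0,1)$ with $1<p<2$, we obtain the following optimal rates.

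| Class | Schedule chosen for $N$ | One schedule for all $N$ |
|---|---|---|
| $\mathcal F$, all schedules | $N^{-1/(4-p)}$ | $N^{-1/(4-p)}$ |
| $\mathcal M$, nondecreasing schedules | $N^{-p/4}$ | $N^{-p/(8-2p)}$ |

In the last entry the lower bound holds for infinitely many $N$; in the others it holds for every $N$. In a Hilbert space all four entries are $N^{-1/2}$. Thus two polynomial gaps appear when $p<2$. The first separates minimization from variational inequalities, and the second is the cost of not knowing when the method will be stopped.

Section 2 collects the tools. Section 3 treats variational inequalities and contains the main construction. In Sect. 4 we find the rate for minimization in every space $X$ as above. Section 5 shows that restarting with averaging restores the order $N^{-1/2}$.

## 2 Preliminaries

The constants implied by $\lesssim$ and $\asymp$ depend only on $X$, $c$ and $M$, unless stated otherwise. Taking $x=0$ in (1) shows that $c\ge1$. We use the identity
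$$2\langle Jx-Jy,y-v\rangle=W(x,v)-W(y,v)-W(x,y). \tag{4}$$

The modulus of smoothness of $X$ is
$$\rho(t)=\sup\big\{\tfrac12(\|x+te\|+\|x-te\|)-1:\|x\|=\|e\|=1\big\}.$$
It is convex, and there is an absolute constant $L\ge1$ such that
$$\sqrt{1+t^2}-1\le\rho(t)\le t,\qquad \frac{\rho(s)}{s^2}\le L\frac{\rho(t)}{t^2}\quad(0<t\le s); \tag{5}$$
see [10, Sect. 1.e]. Hence the equation $\rho(\varepsilon)=N\varepsilon^4$ has a least positive root $\varepsilon_N$, and $\varepsilon_N\le1$. Put
$$w(t)=\sup\{W(x,v):\|v\|\le10,\ \|x-v\|\le t\}.$$

**Lemma 2.1** *For each $R>0$ we have $w(t)\lesssim\rho(t)$ on $(0,R]$, with a constant depending on $R$.*

*Proof* Let $h=v-x$ and $\|h\|\le t$. If $x=0$, then $W(x,v)\le t^2$. Otherwise, the identity $a^2+b^2=\frac12(a+b)^2+\frac12(a-b)^2$ gives
$$\begin{aligned}W(x,v)\le W(x,x+h)+W(x,x-h)&=\|x+h\|^2+\|x-h\|^2-2\|x\|^2\\&\le4\|x\|^2\rho(t/\|x\|)+4t^2.\end{aligned}$$
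The quantity $\|x\|^2\rho(t/\|x\|)$ is at most $L\rho(t)$ if $\|x\|\le1$, and at most $\|x\|\rho(t)$ otherwise. Finally, $t^2\lesssim\rho(t)$ by (5). □

By Rockafellar's theorem [13], the sum of two maximal monotone operators on a reflexive space is maximal monotone if the domain of one meets the interior of the domain of the other.

A space is *finitely representable* in $X$ if its finite-dimensional subspaces embed in $X$ with distortion arbitrarily close to $1$. Every $L_p$ space is finitely representable in $\ell_p$, and every separable Hilbert space embeds isometrically in $L_p(0,1)$; see [1].

**Lemma 2.2** *Let $Y$ be a smooth finite-dimensional space that is finitely representable in $X$. Let $A:Y\rightrightarrows Y^*$ be maximal monotone and strongly monotone with parameter $2$. Let $\Psi=h(\ell_0-\langle f,\cdot\rangle)$, where $\|f\|=1$, $h$ is convex and vanishes on $(-\infty,0]$, $h'$ is $\frac12$-Lipschitz, and $h(\ell)\ge\ell^2/32$ for $\ell\ge0$. Suppose that*
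$$\langle f,u\rangle=\ell_0,\qquad f/2\in A(u),\qquad \operatorname{dom}A\cap\{f>\ell_0\}\ne\emptyset,\qquad\|u\|,\|x_0\|\le4.$$
*If $x_1,\dots,x_N$ satisfy (3) in $Y$, then $e_N(\mathcal M)\ge\|x_N-u\|$.*

*Proof* Choose norms $\|\cdot\|_i\to\|\cdot\|$ on $Y$, each of which identifies $Y$ with a subspace of $X$. Extend $f$ to $X$ without changing $\|f\|_i$, and define $\Psi$ on $X$ by the same formula. Put $\hat A(x)=\{x^*:x^*|_Y\in A(x)\}$ for $x\in Y$, and $\hat A(x)=\emptyset$ otherwise.

The values of $\hat A$ are invariant under $Y^\perp$, so any pair monotonically related to its graph has its first component in $Y$. Hence $\hat A$ is maximal monotone. By Rockafellar's theorem, so is $\hat A+N_C$. The constants in the hypotheses leave room to spare, so $(\hat A,\Psi,x_0)\in\mathcal M$ for large $i$, with $p^*=-f/2$.

The corresponding iterates $x_n^i$ satisfy (3) in $Y$ with the duality mapping $J_i$ of $\|\cdot\|_i$. Gradients of pointwise convergent differentiable convex functions with a differentiable limit converge locally uniformly [12, Theorem 25.7], so $J_i\to J$ locally uniformly. Let $q_n^i$ and $q_n$ be the arguments of the resolvents in (3). Strong monotonicity of $A$ and monotonicity of $J_i$ give
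$$2\lambda_n\|x_n^i-x_n\|\le\|q_n^i-q_n\|+c\|J_ix_n-Jx_n\|.$$
By induction on $n$, we obtain $x_N^i\to x_N$. □

## 3 Rates of the FBS method for variational inequalities

We begin with upper bounds. Formula (3) says that
$$a_n:=\frac{c(Jx_{n-1}-Jx_n)}{\lambda_n}-\beta_n\nabla\Psi(x_{n-1})\in A(x_n). \tag{6}$$
By (H2) and (H3), for all $x\in X$ and $\beta>0$,
$$\langle p^*,x-u\rangle\le\operatorname{dist}(x,C)\le\beta\Psi(x)+16/\beta. \tag{7}$$
The first estimate is a version of the Lyapunov inequality used in [3, 8].

**Proposition 3.1** *Let $(A,\Psi,x_0)\in\mathcal M$ and $\lambda_n\beta_n=1$. Then, for every $v\in X$,*
$$2\lambda_n\big(\langle a_n,x_n-v\rangle+\beta_n\Psi(x_n)-\beta_n\Psi(v)\big)\le cW(x_{n-1},v)-cW(x_n,v). \tag{8}$$
*In particular,*
$$cW(x_n,u)+2\lambda_n\|x_n-u\|^2\le cW(x_{n-1},u)+32\lambda_n^2. \tag{9}$$

*Proof* Convexity of $\Psi$ and Lipschitz continuity of $\nabla\Psi$ give
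$$\langle\nabla\Psi(x_{n-1}),x_n-v\rangle\ge\Psi(x_n)-\Psi(v)-\tfrac12\|x_n-x_{n-1}\|^2.$$
Together with (6), (4) and (1), this yields (8). For (9), take $v=u$ and use (7) and the inequality $\langle a_n+p^*,x_n-u\rangle\ge\|x_n-u\|^2$. □

**Iterative Method 3.1** *Run (3) in stages $i=0,1,2,\dots$. Stage $i$ consists of $N_i=\lceil c\,16^iw(10\cdot2^{-i})\rceil$ steps with $\lambda_n=4^{-i}$ and $\beta_n=4^i$.*

*Remark 3.1* By (1), (5) and Lemma 2.1, we have $4^i\le N_i\lesssim16^i\rho(2^{-i})$. Hence $\sum\lambda_n=\infty$ and $\sum\lambda_n^2=\sum\lambda_n/\beta_n<\infty$. In view of (H2), the Fenchel conjugate assumption of [8] also holds.

**Proposition 3.2** *For Iterative Method 3.1 and any problem in $\mathcal M$, we have $W(x_n,u)\le w(10\cdot2^{-i})$ at the start of stage $i$ and throughout that stage. If step $N$ lies in stage $i$, then $2^{-i}\lesssim\varepsilon_N$. Consequently $e_N(\mathcal M)\lesssim\sqrt{\rho(\varepsilon_N)}$.*

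*Proof* The first bound holds at $x_0$. By (9), a step of stage $i$ either ends with $\|x_n-u\|\le5\cdot2^{-i}$, or lowers $cW(\cdot,u)$ by at least $18\cdot16^{-i}$. So the bound persists during the stage. By the choice of $N_i$, the first alternative occurs at least once, and from then on $W(x_n,u)\le w(5\cdot2^{-i})$. This proves the first assertion by induction.

By (5), $N\le N_0+\dots+N_i\lesssim16^i\rho(2^{-i})$. If $2^{-i}\ge\varepsilon_N$, then (5) further gives
$$N\lesssim4^i\rho(\varepsilon_N)/\varepsilon_N^2=4^iN\varepsilon_N^2.$$
Thus $2^{-i}\lesssim\varepsilon_N$. The last assertion follows from (1), (5) and Lemma 2.1. □

For the rest of this section we make the following assumption, which holds in $\ell_p$ and $L_p(0,1)$.

* **(P)** $1<p<2$, $\rho(t)\lesssim t^p$, and $\ell_p$ is finitely representable in $X$.

Since $\rho(t)\ge(1+t^p)^{1/p}-1$ under (P), we have $\rho(t)\asymp t^p$ on $(0,1]$ and $\varepsilon_N\asymp N^{-1/(4-p)}$.

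**Proposition 3.3** *Assume (P). The constant schedule $\lambda_n=1/\beta_n=N^{-p/2}$ satisfies $e_N(\mathcal M)\lesssim N^{-p/4}$.*

*Proof* Write $\lambda,\beta$ for the parameters, and let $v$ be the zero of $A+\beta\nabla\Psi$. By (7),
$$\|v-u\|^2\le\langle p^*-\beta\nabla\Psi(v),v-u\rangle\le\langle p^*,v-u\rangle-\beta\Psi(v)\le16\lambda.$$
Put $W_n=W(x_n,v)$. Since $-\beta\nabla\Psi(v)\in A(v)$, inequality (8) gives $cW_n+2\lambda\|x_n-v\|^2\le cW_{n-1}$. The iterates are therefore bounded. Lemma 2.1 yields
$$W_n+k\lambda W_n^{1+\alpha}\le W_{n-1},\qquad\alpha=2/p-1,$$
with a constant $k>0$. A recursion of this kind also appears in [4]. If $W_N>0$, then boundedness of $\lambda W_n^\alpha$ gives, for $n\le N$,
$$W_n^{-\alpha}-W_{n-1}^{-\alpha}\ge W_n^{-\alpha}\big(1-(1+k\lambda W_n^\alpha)^{-\alpha}\big)\gtrsim\lambda.$$
Hence $W_N\lesssim(N\lambda)^{-1/\alpha}=N^{-p/2}$, and (1) completes the proof. □

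We turn to lower bounds. For a nondecreasing schedule, define
$$T_N(z)=\sum\{\lambda_n: n\le N,\ 1/\beta_n<z\}.$$
This is the time spent with penalty parameter above $1/z$. It is nondecreasing in $z$, and $T_N(z)\le MNz$.

**Lemma 3.1** *Assume (P). For a nondecreasing schedule and $0<z\le1/M$,*
$$e_N(\mathcal M)\ge\tfrac1{16}\sqrt z\,\exp(-4T_N(z)).$$

*Proof* Work in Euclidean $\mathbb R^3$. Put $\delta=\sqrt z/16$, $f=-(\sqrt z,0,\sqrt{1-z})$, $\ell_0=0$, $h(\ell)=\ell_+^2/4$, $u=0$ and $x_0=(\delta,\delta,0)$. On $\{(s,y,0):s\le\delta\}$ define
$$A(s,y,0)=\big(4s-8\delta+N_{(-\infty,\delta]}(s)\big)\times\{4y-4s\}\times\mathbb R.$$
These data satisfy the hypotheses of Lemma 2.2. The iterates are $(s_n,y_n,0)$, where
$$s_n=\min\Big\{\delta,\frac{(c-\lambda_n\beta_nz/2)s_{n-1}+8\lambda_n\delta}{c+4\lambda_n}\Big\}\ge0,\qquad y_n=\frac{cy_{n-1}+4\lambda_ns_n}{c+4\lambda_n}.$$
They remain at $x_0$ as long as $\beta_nz\le1$. Afterwards $y_n\ge e^{-4\lambda_n}y_{n-1}$. □

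The main example needs two special curves. Write $j(a)=|a|^{p-2}a$ for $a$ in a Hilbert space. Fix a smooth function $\phi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, has $\phi'>0$ on $(0,1)$, and for which $\psi=\phi^{p-1}$ is smooth. For example, take $\phi(\xi)=e^{-1/\xi}/(e^{-1/\xi}+e^{-1/(1-\xi)})$ on $(0,1)$.

We write $\operatorname{av}_I$ for the mean over an interval $I$. When $I$ is a point, it means evaluation at that point.

**Lemma 3.2** *There are $\eta_0\in(0,1)$ and $k_0,K_0>0$, depending only on $p$, with the following property. Let $s_-\le s\le t_-<t$, with $s-s_-\le\eta_0$ and $t-t_-\le\eta_0$. Put $\omega=\min\{1,t-s\}\min\{1,t-s_-\}$ and*
$$g(\xi)=-\big(\operatorname{av}_{[t_-,t]}\psi'(\cdot-\xi)-\operatorname{av}_{[s_-,s]}\psi'(\cdot-\xi)\big)\big(\phi(t-\xi)-\phi(s-\xi)\big).$$
*Then*
$$\int_{\mathbb R} g\ge k_0\omega,\qquad\int_{\mathbb R}|g|\le K_0\omega,\qquad\int_{\mathbb R}\operatorname{av}_{[s_-,s]}\psi'(\cdot-\xi)\,\big(1-\phi(s-\xi)\big)\,d\xi\ge k_0.$$

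*Proof* The first factor of $g$ has $L_1$ norm $O(\min\{1,t-s_-\})$, and the second has supremum $O(\min\{1,t-s\})$. This gives the second inequality. The last integral equals $\int\psi'(1-\phi)+O(\eta_0)=1/p+O(\eta_0)$, which gives the third.

For the first inequality, let $B(r)=-\int\psi''(\xi+r)\phi'(\xi)\,d\xi$. Since $p<2$, we have $j''<0$ on $(0,1)$, and integration by parts gives
$$2B(0)=\int(\psi'\phi''-\psi''\phi')=-\int_0^1j''(\phi)\,\phi'^3>0.$$
Choose $r_0>0$ with $B\ge B(0)/2$ on $[-2r_0,2r_0]$, and require $\eta_0\le r_0$. With $s_\theta=s-\theta(s-s_-)$ and $t_\theta=t-\theta(t-t_-)$, we have $s_\theta\le t_\theta$ and
$$\int g=\int_0^1\int_{s_\theta}^{t_\theta}\int_s^tB(\alpha-\alpha')\,d\alpha'\,d\alpha\,d\theta.$$
The mean of $t_\theta-s_\theta$ is at least $(t-s_-)/2$. Hence $\int g\ge B(0)\omega/4$ when $t-s\le r_0$.

Now let $r=t-s\ge r_0$, and write $a=\phi(\cdot+r)$ and $b=\phi$. Then $\int g=I(r)+O(\eta_0)$, where
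$$I(r)=-\int\big(j(a)-j(b)\big)'(a-b)=\int_{\{0<a<1\}}\big[j(a)-j(b)-j'(a)(a-b)\big]a'.$$
Here we integrated $j(b)'(a-b)$ by parts and used $\int j(a)a'=\int j(b)b'=1/p$. The bracket is positive by strict concavity of $j$ on $[0,1]$. The function $I$ is continuous, and it is constant for $r\ge1$. So $\inf_{r\ge r_0}I(r)>0$, and it suffices to take $\eta_0$ small. □

For a function $U$ of two variables and given $s<t$, write
$$\Box U=U(t,t)-U(t,s)-U(s,t)+U(s,s).$$
For $T\ge2$, put $b(t)=(t-T+1)_+^3$ on $[0,T]$. Then $0\le b(t)-b(s)\le b'(t)\min\{1,t-s\}$.

**Lemma 3.3** *There is a curve $\Gamma:[0,T]\to L_2(\mathbb R)$ with $\|\Gamma\|\le1$ such that $\mathsf U(\alpha,\alpha')=\langle j\Gamma(\alpha),\Gamma(\alpha')\rangle$ has the following properties. The bounds and the constant $k>0$ depend only on $p$.*

(i) *The derivatives $\partial_1^i\partial_2^l\mathsf U$ with $i\le2$, $l\le1$ are bounded, as are the first two derivatives of $\|\Gamma\|^p$.*

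(ii) *$\partial_1\mathsf U(\alpha,\alpha')=0$ if $|\alpha-\alpha'|>2$.*

(iii) *$-\partial_1\mathsf U(s,s)\ge kb'(s)$, and $\partial_1\mathsf U(s,s)=0$ for $s\le T-1$.*

(iv) *$-\Box\,\partial_1\mathsf U\ge kb'(t)\min\{1,t-s\}^2$ for $s<t$.*

*Proof* Let $\gamma(t)$ be the translate by $t$ of a smooth unit vector of $L_2(\mathbb R)$ supported in $(0,1)$. The function $R(r)=\langle\gamma(r),\gamma(0)\rangle$ is smooth and even, vanishes for $|r|\ge1$, and satisfies $1-R(r)\ge k\min\{1,r^2\}$.

For small $\eta_1>0$, define
$$\chi=(1-\eta_1b)^{1/(p-1)}\in[\tfrac12,1],\qquad\theta(t)=\int_0^t\chi^{2-p},\qquad\Gamma(t)=\chi(t)\gamma(\theta(t)).$$
Then $\frac12\le\theta'\le1$, and
$$\partial_1\mathsf U(\alpha,\alpha')=-\eta_1b'(\alpha)\chi(\alpha')R\big(\theta(\alpha)-\theta(\alpha')\big)+\chi(\alpha)\chi(\alpha')R'\big(\theta(\alpha)-\theta(\alpha')\big).$$
Properties (i)–(iii) follow. The last term is antisymmetric, so it is annihilated by $\Box$. Therefore
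$$\begin{aligned}-\eta_1^{-1}\Box\,\partial_1\mathsf U={}&\big(1-R(\theta(t)-\theta(s))\big)\big(b'(t)\chi(s)+b'(s)\chi(t)\big)\\&-\big(b'(t)-b'(s)\big)\big(\chi(s)-\chi(t)\big).\end{aligned}$$
This is at least $(k-O(\eta_1))\,b'(t)\min\{1,t-s\}^2$. Fixing $\eta_1$ small gives (iv). □

The next proposition is the main step. It shows that a small increase of the penalty parameter can cause a large error much later.

**Proposition 3.4** *Assume (P). There is $K\ge1$, depending only on $p$, $c$ and $M$, with the following property. Suppose that the schedule is nondecreasing and that $z,d>0$ and $T=T_N(z)$ satisfy*
$$Kd^2\le z\le d/K,\qquad K\le T\le d^{p-2}/K,\qquad T_N(z-Kd^2)\ge T/2. \tag{10}$$
*Then $e_N(\mathcal M)\ge d\sqrt T/K$.*

*Proof* We prescribe the iterates and then interpolate an operator through them, an idea familiar from performance estimation [6, 14].

The iterates have six components. The increase of the penalty parameter moves the first, and the second follows it. This starts a front in the third component, which by Lemma 3.2 leaves slack in the monotonicity inequalities. The slack allows a wave to build up in the fourth component. Damping this wave in the last unit of time allows the fifth component to move by a multiple of $d\sqrt T$. The sixth component keeps the norm constant.

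In this proof, $k>0$ and the constants in $O(\cdot)$ depend only on $p$. We choose a small $\eta\in(0,1)$ and a large $\Lambda\ge240$, both depending only on $p$, and then choose $K$ large. Put
$$\tau=Mz/\eta_0,\qquad\vartheta=z/(4d),\qquad\bar c=4^{2/p-1}c.$$
By (10), each of the quantities
$$d,\quad\vartheta,\quad d/\vartheta,\quad\tau,\quad T\tau,\quad Td,\quad Td^{2-p},\quad1/T \tag{11}$$
is as small as we wish once $K$ is large.

Call a step *idle* if $\beta_n\le1/z$. The idle steps come first, and our iterates will stay at $x_0$ during them. Renumber the other steps as $1,\dots,N'$. Put $t_{-1}=t_0=0$ and $t_n=\lambda_1+\dots+\lambda_n$. Then $t_{N'}=T$ and $\lambda_n\le\eta_0\tau$.

*Step 1: two scalar sequences.* Let $\ell_0=\cos(\vartheta-4d)$. Let $h$ vanish on $(-\infty,0]$ and satisfy
$$h'(\ell)=\max\{\min\{\ell/2,z/16\},\ell/16\},\quad\ell\ge0.$$
For $0\le\sigma\le4d$ we have $\vartheta/2\le\sin(\vartheta-\sigma)\le\vartheta$. Hence $v(\sigma)=h'(\ell_0-\cos(\vartheta-\sigma))$ is nonincreasing and $\vartheta/2$-Lipschitz, with $v(4d)=0$. For $\sigma\le2d$ the argument of $h'$ lies in $[z/4,z]$, so $v(\sigma)=z/16$.

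Put $\kappa(\sigma)=\frac1{16}\sin\vartheta+10\bar c\Lambda\sigma$ and $\sigma_0=0$. We choose $\sigma_n\in[\sigma_{n-1},4d]$ to solve
$$\bar c\,\frac{\sin(\sigma_n-\sigma_{n-1})}{\lambda_n}+\kappa(\sigma_n)=\beta_nv(\sigma_{n-1})\sin(\vartheta-\sigma_n). \tag{12}$$
To see that this is possible, suppose inductively that the left side is at most the right side at $\sigma_n=\sigma_{n-1}$. This holds for $n=1$ because $\beta_1z>1$. At $\sigma_n=4d$ the left side is at least $(4d-\sigma_{n-1})/(2\lambda_n)$, while the right side is at most $M\vartheta^2\le1$ times this number. So a root exists.

Replacing $v(\sigma_{n-1})$ by $v(\sigma_n)$ in (12) lowers the right side by at most $M\vartheta^2(\sigma_n-\sigma_{n-1})/(2\lambda_n)$. This does not exceed the first term on the left. Since $\beta_{n+1}\ge\beta_n$, the induction continues.

If $t_n>T/2$, then the last condition in (10) gives $\beta_nz\ge1+Kd^2/z$. If also $\sigma_n\le2d$, then (12) gives
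$$\bar c\,\frac{\sigma_n-\sigma_{n-1}}{\lambda_n}\ge\frac{Kd}{128}-\frac d8-20\bar c\Lambda d\ge2\bar cd.$$
Consequently $\sigma_n\ge2d$ whenever $t_n\ge T/2+1$.

Next put $\nu_{-1}=\nu_0=\dot\nu_0=0$, and define $\nu_n$ by
$$\dot\nu_n:=\frac{\nu_n-\nu_{n-1}}{\lambda_n}=\Lambda(2\sigma_n-\nu_n-\nu_{n-1}). \tag{13}$$
Then
$$(1+\Lambda\lambda_n)(\sigma_n-\nu_n)=(1-\Lambda\lambda_n)(\sigma_n-\nu_{n-1}),\qquad(1+\Lambda\lambda_{n+1})\dot\nu_{n+1}\ge(1-\Lambda\lambda_n)\dot\nu_n.$$
The first relation gives $\nu_{n-1}\le\nu_n\le\sigma_n$, and so $0\le\dot\nu_n\le8\Lambda d\le1$.

Let $\nu$ be the piecewise linear function with $\nu(t_n)=\nu_n$ that vanishes on $(-\infty,0]$. We have $\dot\nu_n\ge2d$ whenever $\sigma_n\ge2d$ and $\nu_n\le d$. Hence
$$0\le\nu\le4d,\qquad\nu\ge d\ \text{ on }[T/2+2,T]. \tag{14}$$
Since $\Lambda\tau$ is small, the second relation gives $\nu'(\xi)\le2\nu'(\xi')$ whenever $\xi\le\xi'\le\min\{\xi+2\tau,T\}$ and both derivatives exist. Comparing the slopes on $[s-\tau,s]$ with those on $[s,\min\{t,s+\tau\}]$, we obtain
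$$\min\Big\{1,\frac{t-s}\tau\Big\}\big(\nu(t)-\nu(s-\tau)\big)\le3\big(\nu(t)-\nu(s)\big),\quad0\le s<t\le T. \tag{15}$$

*Step 2: the data.* Let $d\mu=\nu(\xi)^2d\xi$ on $[0,T]$. Consider the $\ell_p$-sum
$$Z=\big(\mathbb R^2\oplus\mathbb R^2\oplus L_p(\mu)\oplus L_p(\mu;L_2(\mathbb R))\oplus\mathbb R^2\oplus\mathbb R\big)_p,$$
where the planes are Euclidean. This space is isometric to a subspace of an $L_p$ space, so it is smooth and finitely representable in $X$. Its duality mapping is $\|x\|^{2-p}j(x)$, with $j$ applied componentwise and pointwise. Superscripts $1,\dots,6$ denote components.

Write $\mathbf e(\alpha)=(\cos\alpha,\sin\alpha)$, and define
$$F(t)(\xi)=\phi\Big(\frac{t-\xi}\tau\Big),\qquad H(t)(\xi)=\eta^{1/p}F(t)(\xi)\,\Gamma(t),$$
$$V(t)=\mathbf e\big(\eta d\sqrt T\,b(t)\big),\qquad Q(t)=\big(1-\|F(t)\|^p-\|H(t)\|^p\big)^{1/p}.$$
Note that $\|F\|^p+\|H\|^p\le32Td^2\le\frac12$. The iterates and the solution will be
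$$x_n=\big(\mathbf e(\vartheta-\sigma_n),\mathbf e(\nu_n),F(t_n),H(t_n),V(t_n),Q(t_n)\big),$$
$$x_\infty=u=\big(\mathbf e(\vartheta-4d),\mathbf e(4d),1,0,\mathbf e(0),(1-\mu[0,T])^{1/p}\big).$$
All these points have norm $4^{1/p}$, so $cJ=\bar cj$ at each of them.

Let $\langle f,x\rangle$ be the first coordinate of $x^1$, and let $\Psi=h(\ell_0-\langle f,\cdot\rangle)$. In accordance with (6), put
$$a_n=-\bar c\,\frac{j(x_n)-j(x_{n-1})}{\lambda_n}+\beta_nv(\sigma_{n-1})f\quad(1\le n\le N'),\qquad a_\infty=f/2.$$
The symbol $a_0$ stands for $0$ or for any of the vectors $\beta v(0)f$, where $\beta$ is the penalty parameter of an idle step.

To obtain strong monotonicity we use the convex function
$$\Theta(x)=5\big(|x^1|^2+|x^2|^2+|x^5|^2+|x^6|^2\big)+\frac\eta{pT}\|(x^3,x^4)\|^p$$
on the set $\{\|(x^3,x^4)\|^p\le64Td^2\}$, extended by $+\infty$. All our points lie in the interior of this set.

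The pointwise inequality $\langle ja-ja',a-a'\rangle\ge(p-1)|a-a'|^2(|a|+|a'|)^{p-2}$ and Hölder's inequality give
$$\langle jy-jy',y-y'\rangle\ge(p-1)\|y-y'\|^2(\|y\|+\|y'\|)^{p-2}.$$
The number $T(Td^2)^{(2-p)/p}=(Td^{2-p})^{2/p}$ is small by (11). So each of the five terms of $\Theta$ has a gradient that is strongly monotone with parameter $10$ in its own variables, on the set above. Hence $\Theta$ is $2$-strongly convex on $Z$.

For indices $m<n$ in $\{0,\dots,N',\infty\}$, put
$$G^i=\bar c^{\,-1}\langle a_n^i-a_m^i,x_n^i-x_m^i\rangle,$$
$$\Omega=\langle\nabla\Theta(x_n)-\nabla\Theta(x_m),x_n-x_m\rangle=\Omega^1+\Omega^2+\Omega^{34}+\Omega^5+\Omega^6,$$
where $\Omega$ is split according to the five terms of $\Theta$. In Steps 3–5 we prove that
$$G^1+\dots+G^6\ge\Omega. \tag{16}$$

*Step 3: the first two components.* Let $y,y'$ be points of the unit circle at angular distance $\alpha$. Let $a,a'$ be vectors with radial components $\varrho,\varrho'$ and tangential components $\kappa,\kappa'$ at $y,y'$, the circle being oriented from $y$ to $y'$. Then
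$$\langle a'-a,y'-y\rangle=(\varrho+\varrho')(1-\cos\alpha)+(\kappa'-\kappa)\sin\alpha. \tag{17}$$
Set $\sigma_\infty=\nu_\infty=4d$ and $\dot\nu_\infty=0$. Write
$$\varsigma=\sigma_n-\sigma_m,\qquad\delta=\nu_n-\nu_m,\qquad\tilde\delta=\nu_n-\nu_{m-1}\ge\delta.$$

For $1\le l\le N'$, equation (12) says that $a_l^1$ has tangential component $\kappa(\sigma_l)$. All angles are small, so its radial component satisfies
$$\beta_lv(\sigma_{l-1})\cos(\vartheta-\sigma_l)-\bar c\,\frac{1-\cos(\sigma_l-\sigma_{l-1})}{\lambda_l}\ge\kappa(\sigma_l)>0.$$
The vectors $a_0^1$ and $a_\infty^1$ also have nonnegative radial components. The tangential component of $a_0^1$ is at most $\kappa(0)$, and that of $a_\infty^1$ is at least $\vartheta/4\ge\kappa(4d)$. By (17), $G^1\ge5\Lambda\varsigma^2$.

The vector $-a_l^2/\bar c$ vanishes for $l=0$ and $l=\infty$. For other $l$, its radial component lies in $[0,1]$, and its tangential component lies between $\dot\nu_l-(\nu_l-\nu_{l-1})$ and $\dot\nu_l$. By (13), $\dot\nu_n-\dot\nu_m\le\Lambda(2\varsigma-\tilde\delta)$, and this remains true for $m=0$ or $n=\infty$. Hence (17) gives
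$$G^2\ge\tfrac\Lambda2\delta\tilde\delta-2\Lambda\varsigma\delta-2\delta\tilde\delta.$$
Since $2\varsigma\delta\le4\varsigma^2+\delta^2/4$ and $\Omega^1+\Omega^2\le10(\varsigma^2+\delta^2)$, we conclude that
$$G^1+G^2-\Omega^1-\Omega^2\ge\tfrac\Lambda5\delta\tilde\delta. \tag{18}$$

*Step 4: the other components, for finite $n$.* Put
$$s=t_m,\quad t=t_n,\quad r=t-s,\quad\tilde r=t-t_{m-1},\quad P=\nu(t)^2,$$
and $\omega=\min\{1,r/\tau\}\min\{1,\tilde r/\tau\}$. Call the pair *near* if $r\le\tau$ and *far* otherwise. Near pairs satisfy $r^2\le r\tilde r\le2\tau^2\omega$. Far pairs satisfy $\omega=1$ and $\tilde r\le2r$.

For $i=3,\dots,6$, the vector $-a_l^i/\bar c$ is the mean over $[t_{l-1},t_l]$ of $(jF)'$, $(jH)'$, $V'$ or $(jQ)'$, respectively. This holds also for $l=0$, because these derivatives vanish at $0$.

Apply Lemma 3.2 to the times divided by $\tau$. Then $G^3=\int\nu(\xi)^2\tau^{-1}g(\xi/\tau)\,d\xi$, and the integrand is supported in $[s-\tau,t]$. Therefore
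$$G^3\ge\omega\big[k_0P-2K_0\sqrt P\,(\nu(t)-\nu(s-\tau))\big].$$
Using (15) with both $t_m$ and $t_{m-1}$ gives $\omega(\nu(t)-\nu(s-\tau))^2\le9\delta\tilde\delta$. By Young's inequality,
$$G^3\ge\tfrac{k_0}2\omega P-O(\delta\tilde\delta). \tag{19}$$
We claim that
$$G^4+G^5+G^6-\Omega^{34}-\Omega^5-\Omega^6\ge-O(\eta\omega P). \tag{20}$$

Let
$$\mathsf F(\alpha,\alpha')=\langle jF(\alpha),F(\alpha')\rangle=\int_0^T\psi\Big(\frac{\alpha-\xi}\tau\Big)\phi\Big(\frac{\alpha'-\xi}\tau\Big)\nu(\xi)^2\,d\xi.$$
Then $\langle jH(\alpha),H(\alpha')\rangle=\eta\,(\mathsf{FU})(\alpha,\alpha')$. Any differentiation confines the integrand to an interval of length $\tau$. Hence, on $[0,t]^2$,
$$0\le\mathsf F\le TP\le P/\tau,\qquad\partial_1^i\partial_2^l\mathsf F=O(P\tau^{1-i-l})\quad(1\le i+l\le3). \tag{21}$$
By Lemma 3.3(i), it follows that
$$\partial_1^2(\mathsf{FU}),\ \partial_1\partial_2(\mathsf{FU})=O(P/\tau),\qquad\partial_1^2\partial_2(\mathsf{FU})=O(P/\tau^2). \tag{22}$$

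First, $\Omega^{34}=\frac\eta T\Box(\mathsf F+\eta\mathsf{FU})$. This is $O(\eta P)$ for far pairs and $O(\eta Pr^2/\tau)$ for near pairs. In both cases it is $O(\eta\omega P)$.

Next, (21) and Lemma 3.3(i) show that $1-Q$, $Q'$ and $(jQ)'$ are $O(TP)$ on $[0,t]$, and that $(jQ)''=O(P/\tau)$ there. For both kinds of pairs it follows that
$$|G^6|+\Omega^6=O(T^2P^2\omega)=O(\eta\omega P),$$
because $T^2P\le16(Td)^2\le\eta$.

Moreover, $V'$ and $V''$ are $O(\eta d\sqrt T)$, and $|V(t)-V(s)|\le\eta d\sqrt T\,b'(t)\min\{1,r\}$. Thus
$$|G^5|+\Omega^5=O\big(\eta^2Td^2\,b'(t)\min\{1,r\}\min\{1,\tilde r\}\big). \tag{23}$$
By (14), if $b'(t)\ne0$ then
$$P\ge d^2,\qquad\mathsf F(t,t)\ge Td^2/4. \tag{24}$$
Finally,
$$G^4=-\eta\big(\operatorname{av}_{[t_{n-1},t]}-\operatorname{av}_{[t_{m-1},s]}\big)\big[\partial_1(\mathsf{FU})(\cdot,t)-\partial_1(\mathsf{FU})(\cdot,s)\big].$$

For a near pair, (22) gives $|G^4|=O(\eta Pr\tilde r/\tau^2)=O(\eta\omega P)$. By (24) and $T\tau^2\le1$, the right side of (23) is also $O(\eta\omega P)$. This proves (20) for near pairs.

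For a far pair, replace the two means by the values at $t$ and $s$, and discard the terms $\mathsf U\,\partial_1\mathsf F$. By (21) and (22), this gives
$$G^4=-\eta\,\Box(\mathsf F\,\partial_1\mathsf U)+O(\eta P).$$
We may replace $\mathsf F$ here by the constant $\mathsf F(t,t)$. Indeed, if $r\le2$, this changes $\mathsf F$ by $O(P)$. If $r>2$, then $\partial_1\mathsf U$ vanishes at $(t,s)$, $(s,t)$ and $(s,s)$ by Lemma 3.3(ii) and (iii). Lemma 3.3(iv) and (24) now give
$$G^4\ge k\eta Td^2\,b'(t)\min\{1,r\}^2-O(\eta P).$$
For small $\eta$, the first term dominates (23). This proves (20) for far pairs.

Adding (18), (19) and (20), we get
$$G^1+\dots+G^6-\Omega\ge\big(\tfrac\Lambda5-O(1)\big)\delta\tilde\delta+\big(\tfrac{k_0}2-O(\eta)\big)\omega P\ge0.$$

*Step 5: the other components, for $n=\infty$.* Let $s=t_m$. The integrand defining $G^3$ is now nonnegative and supported in $[s-\tau,s]$. The last inequality of Lemma 3.2 gives $G^3\ge k_0\nu(s-\tau)^2$. Either $\delta=4d-\nu(s)\ge2d$, or $\nu(s-\tau)\ge2d-8\Lambda d\tau\ge d$. So (18) gives
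$$G^1+G^2+G^3-\Omega^1-\Omega^2\ge kd^2.$$
The bounds (21) and (22) hold on $[0,T]^2$ with $16d^2$ in place of $P$. Hence, by Lemma 3.3(iii) and (24),
$$G^4=-\eta\,\mathsf F(s,s)\,\partial_1\mathsf U(s,s)+O(\eta d^2)\ge k\eta Td^2b'(s)-O(\eta d^2).$$
As in Step 4,
$$|G^5|+\Omega^5=O(\eta^2Td^2b'(s)),\qquad|G^6|+\Omega^6=O(T^2d^4)=O(\eta d^2),\qquad\Omega^{34}=O(\eta d^2).$$
For small $\eta$, these estimates prove (16).

*Step 6: the operator.* Let $Y\subset Z$ be the span of the first plane and of the points $x_n$, including $u$. Restrict $\Theta$ and all functionals to $Y$; note that $f$ still has norm one. By (16) and $\bar c\ge1$, the finitely many pairs $(x_n,a_n-\nabla\Theta(x_n))$ form a monotone set.

Let $\bar x=(\mathbf e(0),0,\dots,0)$. Since $\langle f,\bar x\rangle=1>\ell_0\ge\langle f,x_n\rangle$, the set remains monotone after adding $(\bar x,\alpha f)$ with $\alpha$ large. Extend it to a maximal monotone operator $A_0$ on $Y$, and put $A=A_0+\partial\Theta$.

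The operator $A$ is maximal monotone by Rockafellar's theorem. It is strongly monotone with parameter $2$, its domain contains $\bar x$, and $a_n\in A(x_n)$ for every index. By (6), method (3) stays at $x_0$ during the idle steps and then produces $x_1,\dots,x_{N'}$. Lemma 2.2 gives
$$e_N(\mathcal M)\ge\|x_{N'}-u\|\ge|V(T)-\mathbf e(0)|\ge\tfrac12\eta d\sqrt T\ge d\sqrt T/K.\qquad\square$$

**Theorem 3.1** *Assume (P). Then*
$$\inf e_N(\mathcal M)\asymp N^{-p/4},\quad N\ge1,$$
*where the infimum is taken over all nondecreasing schedules.*

*Proof* The upper bound is Proposition 3.3. For the lower bound, fix a nondecreasing schedule and take $K$ from Proposition 3.4. Put
$$z_*=\zeta N^{-p/2},\qquad z_i=(1-2^{-i-1})z_*\quad(i\ge0),$$
where $\zeta\le1/M$ is a small constant. If $T_N(z_0)<K$, then Lemma 3.1 gives the result.

Otherwise, let $i\ge1$ be the first index with $T_N(z_i)\le2T_N(z_{i-1})$. It exists because $T_N$ is bounded. Put $z=z_i$, $T=T_N(z)$ and $d^2=z_*/(4T)$. Then $T\ge2^{i-1}K$, and so $Kd^2\le z_i-z_{i-1}$. This gives $Kd^2\le z$ and $T_N(z-Kd^2)\ge T/2$. Since $T\le MNz_*$, we also have
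$$Td^{2-p}\le T^{p/2}z_*^{1-p/2}\le M^{p/2}\zeta,\qquad(z/d)^2\le4Tz_*\le4M\zeta^2.$$
Thus (10) holds for small $\zeta$, and $e_N(\mathcal M)\ge\sqrt{z_*}/(2K)$. □

**Theorem 3.2** *Assume (P), and let $a=p/(8-2p)$. Iterative Method 3.1 satisfies $e_N(\mathcal M)\lesssim N^{-a}$ for all $N$. Every nondecreasing schedule satisfies*
$$\limsup_{N\to\infty}N^ae_N(\mathcal M)>0.$$

*Proof* The first assertion follows from Proposition 3.2. Suppose that some nondecreasing schedule has $e_N(\mathcal M)=o(N^{-a})$.

Lemma 3.1 with $z=1/M$ shows that $\sum\lambda_n=\infty$. For $z=\min\{1/M,1/\beta_N\}$ we have $T_N(z)=0$, so the same lemma gives
$$1/\beta_N=o(N^{-2a}). \tag{25}$$
Since $2a>1/3$, the sequence $\{\beta_n\}$ is not $O(n^{1/3})$. Hence $\beta_{8n}>2\beta_n$ for infinitely many $n$. For a large such $n$, put
$$z_*=1/\beta_n,\qquad d=\zeta\min\{n^{-1/(4-p)},\sqrt{z_*}\},$$
where $\zeta>0$ is a small constant.

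The steps $l$ with $1/\beta_l\in[z_*/2,z_*)$ satisfy $l<8n$, so the sum of their step sizes is at most $8Mnz_*$. This interval contains at least $z_*/(4Kd^2)$ disjoint intervals of the form $[z-Kd^2,z)$. For one of them, the corresponding step sizes sum to at most
$$32MKnd^2\le32MK\zeta^{4-p}d^{p-2}\le d^{p-2}/(4K).$$
Fix this $z$. Let $N$ be the first index with $T=T_N(z)\ge d^{p-2}/(2K)$; it exists because $\sum\lambda_l=\infty$ and $\beta_l\to\infty$. Then $T_N(z-Kd^2)\ge T/2$.

As $n\to\infty$ we have $d^{p-2}\to\infty$ and $\lambda_N\le Mz_*\to0$, so $K\le T\le d^{p-2}/K$ for large $n$. By (25) and $p>1$, we also have $z_*/d\to0$. Hence (10) holds, and $e_N(\mathcal M)\gtrsim d^{p/2}$.

It remains to compare $d$ with $N$. We have both $N>n$ and $N\ge T/(Mz_*)$. If $d=\zeta n^{-1/(4-p)}$, the first inequality gives $N\gtrsim d^{p-4}$. If $d=\zeta\sqrt{z_*}$, the second gives the same bound. Therefore $e_N(\mathcal M)\gtrsim N^{-a}$ for arbitrarily large $N$, a contradiction. □

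## 4 Rates of the FBS method for minimization

Here $A=\partial\Phi$. We do not assume (P), and schedules need not be nondecreasing.

**Proposition 4.1** *Iterative Method 3.1 satisfies $e_N(\mathcal F)\lesssim\varepsilon_N$ for all $N$.*

*Proof* Put $E_i=\Phi+4^i\Psi-\Phi(u)$. Strong convexity and (7) with $\beta=4^i/2$ give
$$E_i(x)\ge\tfrac12\|x-u\|^2+\tfrac124^i\Psi(x)-32\cdot4^{-i}. \tag{26}$$
In stage $i$, inequality (8) and the subgradient inequality yield
$$2\cdot4^{-i}\big(E_i(x_n)-E_i(v)\big)\le cW(x_{n-1},v)-cW(x_n,v).$$
Taking $v=x_{n-1}$ shows that $E_i$ does not increase during the stage.

Now take $v=u$ and sum over the stage. By Proposition 3.2 and the choice of $N_i$, its last iterate $y$ satisfies $E_i(y)\le\frac124^{-i}$. Then (26) gives $4^i\Psi(y)\le65\cdot4^{-i}$, and so $E_{i+1}(y)\le196\cdot4^{-i}$.

This bound on $E_{i+1}$ persists throughout stage $i+1$. By (26), $\|x_n-u\|\lesssim2^{-i}$ in that stage. Proposition 3.2 covers stage $0$ and converts these estimates into the stated one. □

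**Proposition 4.2** *For each $N$ there is a problem in $\mathcal F$, with $C$ a half-space and $\Psi=\frac12\operatorname{dist}(\cdot,C)^2$, such that every schedule gives*
$$\|y-u\|\ge(28ML)^{-1/2}\varepsilon_N,\quad\forall y\in\operatorname{conv}\{x_0,\dots,x_N\}.$$

*Proof* Let $\varepsilon=(28ML)^{-1/2}\varepsilon_N<1/3$. By (5), $\rho(\varepsilon)\ge28MN\varepsilon^4$. Choose unit vectors $x,e$ with
$$\tfrac12(\|x+\varepsilon e\|+\|x-\varepsilon e\|)\ge1+\tfrac12\rho(\varepsilon).$$
Put $u=x-2\varepsilon e$ and $x_0=u+3\varepsilon e$. The function $g(s)=\langle J(u+se),e\rangle$ is the derivative of the convex function $\frac12\|u+se\|^2$. Hence
$$\varepsilon\big(g(3\varepsilon)-g(\varepsilon)\big)\ge\tfrac12\|x+\varepsilon e\|^2+\tfrac12\|x-\varepsilon e\|^2-1\ge\rho(\varepsilon). \tag{27}$$

Since $\dim X\ge2$, there is a unit functional $f$ with $\langle f,e\rangle=3\varepsilon$. Let $\Psi=\frac12\langle f,\cdot-u\rangle_+^2$. Let $\Phi(u+se)=\frac12(s-3\varepsilon)^2$, with $\Phi=+\infty$ off this line. The line meets the interior of $C$, and $f\in N_C(u)\cap(-\partial\Phi(u))$. So the problem belongs to $\mathcal F$.

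The iterates are $x_n=u+s_ne$, where
$$cg(s_n)+\lambda_n(s_n-3\varepsilon)=cg(s_{n-1})-9\lambda_n\beta_n\varepsilon^2(s_{n-1})_+.$$
By induction $s_n\le3\varepsilon$, and therefore $g(s_n)\ge g(3\varepsilon)-27Mn\varepsilon^3$. By (27), $s_n>\varepsilon$ for all $n\le N$. □

The two propositions give the following theorem.

**Theorem 4.1** *Let $X$ be as in Sect. 1. Every schedule satisfies $e_N(\mathcal F)\gtrsim\varepsilon_N$ for all $N$, and Iterative Method 3.1 satisfies $e_N(\mathcal F)\asymp\varepsilon_N$. This order is $N^{-1/(4-p)}$ under (P), and it is $N^{-1/2}$ in a Hilbert space.*

*Remark 4.1* In a Hilbert space, Proposition 3.2 gives $e_N(\mathcal M)\lesssim N^{-1/2}$ for Iterative Method 3.1. Since $\mathcal F\subset\mathcal M$, this one schedule is optimal in order for both classes and all $N$.

## 5 Additional result

The lower bounds concern method (3), in which the duality mapping is always centered at the origin. Moving the center and averaging removes the dependence on $\rho$. This is the usual restart device for strongly convex problems; see, for example, [9].

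**Iterative Method 5.1** *Let $y_0=x_0$. Given $y_i$, start from $y_i$ and perform $\lceil4c\rceil4^i$ steps of (3) with $\lambda_n=1/\beta_n=4^{-i}$ and with $J(\cdot-y_i)$ in place of $J$. Let $y_{i+1}$ be the mean of the new iterates.*

**Proposition 5.1** *For every problem in $\mathcal M$ we have $\|y_i-u\|^2\le128\cdot4^{-i}$. Thus the last point $y_i$ computed within $N$ steps has error $O(\sqrt{c/N})$.*

*Proof* The proof of (9) does not use the bounds on $\|u\|$ and $\|x_0\|$, so (9) applies to the problem translated by $y_i$. Its initial Lyapunov distance is $W(0,u-y_i)=\|u-y_i\|^2$. Summing (9) and using convexity gives
$$\|y_{i+1}-u\|^2\le\tfrac18\|y_i-u\|^2+16\cdot4^{-i}.$$
The bound follows by induction from $\|y_0-u\|\le10$. Computing $y_i$ takes $O(c4^i)$ steps. □

## 6 Concluding remarks

Under (H1)–(H3), and with $\lambda_n\beta_n$ bounded, the optimal rate of method (3) for minimization is determined by the modulus of smoothness. For variational inequalities in spaces satisfying (P), with nondecreasing penalty parameters, the optimal exponent is $p/4$ for a prescribed number of steps and $p/(8-2p)$ for a single schedule. Both upper bounds pass from the Lyapunov distance to the norm through (1), so that step loses nothing in the worst case.

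The lower bounds in Theorems 3.1 and 3.2 use the monotonicity of $\{\beta_n\}$. We have not determined whether oscillating penalty parameters can improve these two exponents. By Theorem 4.1, they cannot raise either of them above $1/(4-p)$.
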